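# In high dimension, two hidden units suffice for the VC-dimension to exceed Cover's capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a fully connected threshold network with $n$ real inputs and $h$ units in its first hidden layer. Kowalczyk showed that its VC-dimension exceeds its Cover capacity when both $n$ and $h$ are large. We prove this for every $h\ge2$, once $n$ exceeds an absolute constant. The range of $h$ is best possible. In particular, intersections of two half-spaces in $\mathbf R^n$ shatter $(4.08-o(1))n$ points, and parities of two half-spaces shatter $(4+2\sqrt2-o(1))n$ points.

The main tool converts random patterns, on which each fixed dichotomy is implementable with high probability, into patterns on which all dichotomies are implementable. It loses nothing asymptotically, provided the output is a fixed function depending on at least two hidden units. For parity machines of fixed width $h\ge2$, and committee machines of fixed odd width $h\ge3$, the VC-dimension is consequently asymptotic to the size of the largest tuple on which half of all dichotomies are implementable. Finally, a single hidden layer of two units has Cover capacity at most $(3+o(1))n$. This disproves, for that network, Kowalczyk's hypothesised lower bound on the counting function.

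## 1 Introduction

A threshold unit with $n$ inputs implements $C(N,n)=2\sum_{i=0}^n\binom{N-1}{i}$ dichotomies of $N$ points in general position [3]. Its VC-dimension is therefore $n+1$, while it implements half of all dichotomies of $2(n+1)$ points.

For a multilayer network $F$, the number $C_F(\vec x)$ of implementable dichotomies depends on the tuple $\vec x$. Kowalczyk [10, 11] defines the Cover capacity $Cap(F)$ as the largest $N$ such that $C_F(\vec x)\ge2^{N-1}$ almost surely, the points being drawn from a continuous density. Using the moment curve, he proved that

$$Cap(F)\le 2(nh+1) \tag{1}$$

for layered networks with $h$ threshold units in the first hidden layer. He compared (1) with Sakurai's lower bound on the VC-dimension, whose leading term is $\frac12nh\log_2h$ [16], and concluded that $Cap(F)<d_{VC}(F)$ for large $n$ and $h$. This reverses the inequality for a single unit. We determine the width at which the reversal occurs.

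Bounds of order $nh\log h$ do not decide this. At $h=2$, neither Sakurai's leading term nor the construction of Csikós, Mustafa and Kupavskii for intersections of half-spaces [4] improves on the classical bound $2n+1$ [2, 15]. We know of no earlier proof of a leading constant above 2 in this case, and passing (1) requires a constant above 4.

Another approach is to bound the VC-dimension by the capacity for random labels, as in [6, 14]. The general tool for this, Sauer's lemma, loses a factor of two, and a single unit shows that the loss can be real. Our main theorem removes the loss for networks that use at least two hidden units, provided the random patterns serve every fixed dichotomy with high probability. We then construct such patterns.

## 2 Results

### 2.1 Conventions and basic notation

Labels take values $\pm1$. A *decoder* is a function $\Phi:\{\pm1\}^h\to\{\pm1\}$. We write $d(\Phi,n)$ for the VC-dimension of the class

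$$x\mapsto\Phi\big(\operatorname{sgn}(w_1\cdot x+b_1),\dots,\operatorname{sgn}(w_h\cdot x+b_h)\big),\qquad x\in\mathbf R^n.$$

On a finite set we may assume that no argument of $\operatorname{sgn}$ vanishes. The decoder $\mathrm{AND}_h$ is the minimum of its arguments, and $\mathrm{PAR}_h$ is their product.

A *table* of size $(r,L)$ is a real $r\times L$ matrix $A$, whose columns are the input patterns. It *produces* $\sigma\in\{\pm1\}^L$ if $\sigma=\operatorname{sgn}(wA)$ for some row vector $w$, with no entry of $wA$ equal to zero.

A *scheme* $X=(X^1,\dots,X^h)$ consists of one table for each unit, all of the same size $(r,L)$. Its *rate* is $L/r$. It *implements* $\delta\in\{\pm1\}^L$ if $\delta=\Phi(\sigma^1,\dots,\sigma^h)$ coordinatewise, where $X^b$ produces $\sigma^b$. A random scheme of fixed size has *reliability* $p$ if it implements each fixed $\delta$ with probability at least $p$.

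In a fully connected network all units see the same table. Call $A$ *shattered* if $(A,\dots,A)$ implements every $\delta$, and let $\alpha(\Phi)$ be the supremum of the rates of shattered tables. Appending a row of ones gives $d(\Phi,n)\le\alpha(\Phi)(n+1)$. Block-diagonal copies of a shattered table give $d(\Phi,n)\ge L\lfloor n/r\rfloor$. Hence

$$\alpha(\Phi)=\lim_{n\to\infty}d(\Phi,n)/n. \tag{2}$$

This limit is finite, since shattering $N$ points requires $2^N\le C(N,n)^h$.

**Example 1.** Let $h=1$ and let $\Phi$ be the identity. Take $(2-\varepsilon)n$ points in general position, append a row of ones, and multiply the columns by independent random signs. By Cover's formula the reliability tends to 1. The rate tends to $2-\varepsilon$, whereas $\alpha(\Phi)=1$. $\square$

We assemble tables by a block version of the Lawrence–Weinberg construction for unions of oriented matroids [12].

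**Lemma 1** *Let $A_{i,t}$ be an $r_i\times L$ matrix for $1\le i\le I$ and $1\le t\le T$. For sufficiently large $M$, the block matrix $A=(M^{2it}A_{i,t})$ produces every vector $(\sigma_1,\dots,\sigma_T)\in\{\pm1\}^{LT}$ of the form*

$$\sigma_t=\operatorname{sgn}(w_{i(t)}A_{i(t),t}),\qquad i(1)\le\dots\le i(T),\quad w_i\in\mathbf R^{r_i}.$$

**Proof.** There are finitely many such sign vectors, so it suffices to treat one. Put

$$e_{i(1)}=0,\qquad e_{i(s+1)}=e_{i(s)}+(i(s+1)-i(s))(2s+1).$$

Give block row $i(s)$ the weights $M^{-e_{i(s)}}w_{i(s)}$, and give unused block rows weight zero. In block column $t$, the contribution of block row $i(s)$ carries the power $M^{2i(s)t-e_{i(s)}}$. Passing from $s$ to $s+1$ changes this exponent by $(i(s+1)-i(s))(2t-2s-1)$. Thus block row $i(t)$ has the strictly largest exponent, and it determines the signs when $M$ is large. $\square$

We call $A$ the *staircase* of the array, and its block rows *bands*. Along a strictly increasing path $i(t)$, the weights can be chosen separately for each block. The staircase of an array of schemes is formed separately for each unit.

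### 2.2 From random patterns to shattered patterns

Our main result shows that the loss in Example 1 disappears when two units are available.

**Theorem 2** *Suppose that $\Phi$ depends on at least two of its arguments. If some random scheme has rate $\rho$ and reliability $p>0$, then $\alpha(\Phi)\ge p\rho$.*

The proof uses three lemmas. Call a random scheme *split* if $X^1$ is independent of $(X^2,\dots,X^h)$. The first lemma is the familiar derandomisation by amplification and a union bound. What matters is that $D$ does not depend on $K$.

**Lemma 3** *Let $X$ have rate $\rho$ and reliability $p$, and let $0<p'<p$. There is an integer $D\ge1$ such that the following hold for every $K$.*

*(i) There are schemes $X_1,\dots,X_K$ of a common size $(r,L)$, with $r\ge K$ and $L/r\ge p'\rho$, such that each $\delta$ is implemented by all but at most $D$ of them.*

*(ii) If $X$ is split, they can be chosen so that each $\delta$ has a set $S(\delta)$ of at most $D$ indices with the following property: $(X_u^1,X_v^2,\dots,X_v^h)$ implements $\delta$ whenever $u,v\notin S(\delta)$.*

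**Proof.** Let $X$ have size $(r_0,L_0)$. For large $I$, put $T=\lceil p'I\rceil$, and let $\hat X$ be the staircase of an $I\times T$ array of independent copies of $X$. Its size is $(Ir_0,TL_0)$.

Fix $\delta=(\delta_1,\dots,\delta_T)$ and scan the bands in order. In band $i$, test whether entry $(i,t)$ implements $\delta_t$, where $t$ is the first block not yet implemented. Each test uses a fresh entry, so it succeeds with conditional probability at least $p$. By Lemma 1 and Hoeffding's inequality, $\hat X$ fails on $\delta$ with probability at most $e^{-cI}$, where $c=2(p-p')^2$.

Choose an integer $k$ with $ck>L_0\ln2$, and set $D=2k$. Given $K$, take $I\ge K$ so large that

$$2^{L_0I}K^{2k}e^{-ckI}<1. \tag{3}$$

Let $X_1,\dots,X_K$ be independent copies of $\hat X$. By (3), with positive probability there is no $\delta$ on which $k$ of them fail. This proves (i).

If $X$ is split, so is $\hat X$. Call $(u,v)$ *bad* for $\delta$ if $(X_u^1,X_v^2,\dots,X_v^h)$ fails on $\delta$. A *matching* is a family of pairs with distinct first indices and distinct second indices. Its pairs give independent copies of $\hat X$. By (3), with positive probability no $\delta$ has a matching of $k$ bad pairs. Take for $S(\delta)$ all indices occurring in a maximal matching of bad pairs. $\square$

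The second lemma makes a random scheme split at negligible cost.

**Lemma 4** *Suppose that some random scheme has rate $\rho$ and reliability $p$. For all $0<\rho'<p\rho$ and $\eta>0$, there is a split random scheme with rate at least $\rho'$ and reliability $1-\eta$.*

**Proof.** Choose $p'$ with $\rho'<p'\rho<p\rho$. Apply Lemma 3(i) with $K=\ell^4$, and index the schemes as $X_{u,v}$, $1\le u,v\le\ell^2$.

We use arrays with $\ell^3$ block columns and $\ell^3+\ell^2$ bands, whose entries vanish unless $1\le i-t\le\ell^2$. Let $Y_u$ be the staircase with entries $X^1_{u,\,i-t}$. For $b\ge2$, let $Z^b_v$ be the staircase with entries $X^b_{i-t,\,v}$. Choose $u$ and $v$ independently and uniformly. Then $(Y_u,Z_v^2,\dots,Z_v^h)$ is split.

Let the first unit follow the path $i=t+v$, and let the others follow $i=t+u$. In every block the units then see the scheme $X_{u,v}$. They implement $(\delta_1,\dots,\delta_{\ell^3})$ unless $X_{u,v}$ fails on some $\delta_t$, which excludes at most $D\ell^3$ of the $\ell^4$ pairs. The reliability is therefore $1-D/\ell$, and the rate is at least $p'\rho\,\ell/(\ell+1)$. Take $\ell$ large. $\square$

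The third lemma is the reason that two units suffice. Two counters can get past $T$ rounds of obstacles while advancing only $O(\sqrt T)$. A single counter could be forced to advance linearly in $T$.

**Lemma 5** *Let $D,q\ge1$, let $K^2>2DqT$, and let $S_1,\dots,S_T$ be sets of size at most $D$. There are nondecreasing sequences $u_0,\dots,u_T$ and $v_0,\dots,v_T$ in $\{1,\dots,K\}$ such that, for each $t\ge1$, at least one of the following holds:*

$$\text{(a) } u_t,v_t\notin S_t;\qquad \text{(b) } u_t\ge u_{t-1}+q;\qquad \text{(c) } v_t\ge v_{t-1}+q.$$

**Proof.** Let $U_t$ be the set of endpoints $(u_t,v_t)$ of sequences that obey the rules up to time $t$. Then $|U_0|=K^2$.

Suppose $(u,v)\in U_{t-1}\setminus U_t$. Staying at $(u,v)$ is not allowed, so $u\in S_t$ or $v\in S_t$. Move (c) cannot reach $(u,v)$, so this is one of the $q$ lowest points of $U_{t-1}$ with first coordinate $u$. Hence at most $Dq$ such points have $u\in S_t$. By (b), likewise, at most $Dq$ have $v\in S_t$. It follows that $|U_T|\ge K^2-2DqT>0$. $\square$

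**Proof of Theorem 2.** We may assume that $\Phi$ depends on its first two arguments. Fix $0<\rho'<p\rho$. Lemma 4 followed by Lemma 3(ii) gives a constant $D$ and, for every $K$, schemes $X_1,\dots,X_K$ as in Lemma 3(ii), with $r\ge K$ and $L/r\ge\rho'$.

For integers $q,T\ge1$ put

$$K=\lfloor\sqrt{2DqT}\rfloor+1,\qquad I=T+hK.$$

Let $A$ be the staircase of the following $I\times T$ array.

- If $q$ divides $i$, then $A_{i,t}$ is the $L\times L$ identity matrix.
- Otherwise $A_{i,t}$ has $r+1$ rows. The first is a row of ones. The remaining rows form $X^b_u$ if $i-t=(b-1)K+u$ with $1\le b\le h$ and $1\le u\le K$, and they are zero if there are no such $b,u$.

Every entry produces both constant sign vectors. An entry with $i-t=(b-1)K+u$ produces everything that $X^b_u$ produces.

We claim that $A$ is shattered. Given $\delta=(\delta_1,\dots,\delta_T)$, apply Lemma 5 with $S_t=S(\delta_t)$, and set

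$$\nu_1(t)=t+u_t,\qquad \nu_b(t)=t+(b-1)K+v_t\quad(b\ge2).$$

On block $t$, unit $b$ will use a band in the interval $(\nu_b(t-1),\nu_b(t)]$. Its path is then strictly increasing and lies in $\{1,\dots,I\}$.

If (a) holds, each unit $b$ uses band $\nu_b(t)$. The units implement $\delta_t$ by Lemma 3(ii).

If (b) holds, the interval of unit 1 contains a multiple of $q$, and in that band unit 1 can produce any sign vector. Each other unit $b$ uses band $\nu_b(t)$ and produces a constant. Choose these constants so that $\Phi$ equals its first argument or the negative of that argument. Unit 1 then produces $\delta_t$ or $-\delta_t$, as required. Case (c) is the same with unit 2 in place of unit 1. Lemma 1 now proves the claim.

The table $A$ has $LT$ columns and at most $I(r+1)+IL/q$ rows. Therefore

$$\alpha(\Phi)\ge\frac{T}{T+hK}\left(\frac{1+1/K}{\rho'}+\frac1q\right)^{-1}.$$

Let $T\to\infty$, then $q\to\infty$, and finally $\rho'\to p\rho$. $\square$

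### 2.3 The cases of intersection and parity

We now construct random schemes that store more than two patterns per weight. The gain comes from choosing which unit spends its next weights.

**Theorem 6** *For every $h\ge2$,*

$$\alpha(\mathrm{AND}_h)\ge2.04\,h,\qquad \alpha(\mathrm{PAR}_h)\ge(2+\sqrt2)\,h.$$

**Proof.** For $h=2$, each table will be the staircase of a sign matrix with $1\times1$ blocks. A unit can then pass through the columns from left to right, moving only downwards through the rows. It chooses a sign on entering a row, and outputs the entries of that row multiplied by this sign. Fix $\delta$. For the analysis, extend the matrices and $\delta$ to infinitely many columns.

*Intersection of two units.* Put $k=51$. A *cell* consists of $k$ rows of independent fair signs followed by a row of ones. Each unit's matrix consists of a row of ones followed by $m$ cells, and the two matrices are independent.

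A *trial* of a cell starts at a given column. Choose the sign of the first row to match $\delta$ there, and keep this row as long as it matches. At the first mismatch enter the next row, choose its sign to match, and continue through all $k$ rows. Each row covers $G$ columns, where $\Pr(G=g)=2^{-g}$ for $g\ge1$. The trial thus covers $\xi$ columns, where $\xi$ is a sum of $k$ independent copies of $G$.

Proceed in rounds. Both units try their first unused cell, starting at the first uncovered column. The unit covering more columns wins, with ties decided by a fair coin. The winner uses up its cell and outputs $\delta$ on these columns. The loser outputs $+1$ there, using the row of ones before its unused cell. The conjunction of the outputs is $\delta$.

The rounds are independent and identically distributed, because each reads only fresh entries. To see this, suppose a round starts at column $j$. Earlier losing trials of a cell read its $k$-th row only in columns at most $j$, and its other rows only in columns less than $j$. The new trial starts at column $j$ and reaches the $k$-th row strictly later.

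Each unit wins a round with probability $1/2$. By the law of large numbers, for any $\varepsilon>0$ the available cells cover $(2-\varepsilon)m\,\mathbf E\max(\xi,\xi')$ columns with probability tending to 1, uniformly in $\delta$. Here $\xi'$ is an independent copy of $\xi$. Theorem 2 gives

$$\alpha(\mathrm{AND}_2)\ge\frac{2\,\mathbf E\max(\xi,\xi')}{k+1}=\frac{4k+\mathbf E|Z|}{k+1},\qquad Z=\xi-\xi'.$$

The variable $G$ has variance 2 and fourth cumulant 26. Hence $\mathbf EZ^2=4k=204$ and $\mathbf EZ^4=48k^2+52k=204\cdot625$. By Hölder's inequality,

$$\mathbf E|Z|\ge(\mathbf EZ^2)^{3/2}(\mathbf EZ^4)^{-1/2}=204/25.$$

Thus $\alpha(\mathrm{AND}_2)\ge(204+8.16)/52=4.08$.

*Parity of two units.* Use two matrices $(y_{ij})$ and $(z_{ij})$ of independent fair signs, initially with infinitely many rows. A *state* is the pair $(i,i')$ of rows in use. Whenever the state changes, the sign of a newly entered row can be chosen to match $\delta$. The state can be kept from column $j-1$ to column $j$ exactly when

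$$y_{ij}\,z_{i'j}\,\delta_j=y_{i,j-1}\,z_{i',j-1}\,\delta_{j-1}. \tag{4}$$

Let $V_j$ be the set of states in which the units can finish matching the first $j$ labels. Then $V_1=\{1,2,\dots\}^2$. Inductively, $V_j$ is closed upwards and is obtained from $V_{j-1}$ by deleting those minimal elements that violate (4). Minimal elements have distinct first coordinates. Given the past, they are therefore deleted independently, each with probability $1/2$.

This is the corner growth model of Jockusch, Propp and Shor. If each corner is removed with probability $1-\theta$ per step, the removal time of $(m,m)$, divided by $m$, converges in probability to $(1+\sqrt\theta)^2/(1-\theta)+1$; see [7, Theorem 1.1 and (1.2)]. For $\theta=1/2$ this equals $4+2\sqrt2$. The first $m$ rows thus match $(4+2\sqrt2-\varepsilon)m$ labels with probability tending to 1, uniformly in $\delta$. Theorem 2 gives $\alpha(\mathrm{PAR}_2)\ge4+2\sqrt2$.

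*More units.* Let $\Phi_h$ be either decoder, with $h\ge3$. Take a table $A$ of size $(r,L)$ shattered by $\Phi_2$, with rate close to $\alpha(\Phi_2)$. By taking block-diagonal copies, we may assume $r$ arbitrarily large.

Give unit $b$ a block-diagonal table with $h$ blocks: a copy of $A$ in blocks $b$ and $b+1$ (modulo $h$), and a row of ones in each other block. In every block two units see $A$, and the others can output $+1$. This scheme implements every dichotomy and has rate $hL/(2r+h-2)$. By Theorem 2, $\alpha(\Phi_h)\ge\frac h2\alpha(\Phi_2)$. $\square$

## 3 Discussion

### 3.1 A relation to Cover's capacity

Theorem 6 extends Corollary 8 of [10] to every width except $h=1$, where it is false.

**Theorem 7** *There is an absolute constant $n_0$ with the following property. Let $F$ be a layered network with $n\ge n_0$ inputs and a fully connected first hidden layer of $h\ge2$ threshold units. If its upper layers can compute $\mathrm{AND}_h$, then*

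$$d_{VC}(F)\ge2.03\,nh>2(nh+1)\ge Cap(F).$$

*If they can compute $\mathrm{PAR}_h$, then $d_{VC}(F)\ge3.41\,nh$.*

The condition on $\mathrm{AND}_h$ holds for every fully connected threshold network with adjustable weights.

**Proof.** By (2) and Theorem 6, choose $n_0\ge34$ such that $d(\mathrm{AND}_k,n-2)\ge2.03kn$ and $d(\mathrm{PAR}_k,n-2)\ge3.41kn$ for $k=2,3$ and all $n\ge n_0$.

Divide the $h$ units into groups of two or three. For group $g$, take a largest shattered set in $\mathbf R^{n-2}$ and append the coordinates $(y,z)=(g,g^2)$. Add $M(z-2gy+g^2)$ to the affine function of each unit in that group. This term vanishes on the group's own points. For large $M$ it makes the unit output $+1$ on all other points. The union of the sets is therefore shattered. The upper bound on $Cap(F)$ is (1). $\square$

### 3.2 VC-dimension as the best-case capacity

Let $Cap^+(\Phi,n)$ be the largest $N$ such that, on *some* $N$-tuple in $\mathbf R^n$, the network with decoder $\Phi$ implements at least half of all dichotomies. Sauer's lemma gives

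$$d(\Phi,n)\le Cap^+(\Phi,n)\le2d(\Phi,n)+1.$$

A single unit lies asymptotically at the upper end of this range.

Call $\Phi$ *antisymmetric* if there is a set $B$ of arguments whose simultaneous negation always negates $\Phi$. Examples are parity and the majority of an odd number of units (the committee machine). Such networks lie at the lower end.

**Theorem 8** *If a fixed decoder $\Phi$ is antisymmetric and depends on at least two arguments, then*

$$\lim_{n\to\infty}Cap^+(\Phi,n)/d(\Phi,n)=1.$$

**Proof.** We use the theorem of Kahn, Kalai and Linial [9], iterated as in their result on small coalitions. There is an absolute $\kappa>0$ such that every set of density $\mu$ in $\{\pm1\}^m$, $m\ge2$, has a coordinate of influence at least $\kappa\mu(1-\mu)(\ln m)/m$. The influence is the probability that flipping this coordinate of a uniform point changes membership. Projecting that coordinate away increases the density by half the influence.

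Fix $0<\eta<1/2$, and take a tuple attaining $N=Cap^+(\Phi,n)$. Note that $N\to\infty$ with $n$. Deleting a point projects the set of implementable dichotomies. While this set has density at most $1-\eta$ and at least $N/2$ points remain, some deletion increases its density by at least $\kappa\eta\ln(N/2)/(4N)$. After $o(N)$ deletions the density therefore exceeds $1-\eta$.

Let $A$ be the table of the remaining points, with a row of ones appended. Choose a uniform sign vector $\sigma$. Give the units in $B$ the table $A\operatorname{diag}(\sigma)$, and give the others $A$. This scheme implements $\delta$ exactly when $(A,\dots,A)$ implements the coordinatewise product $\sigma\delta$. Its reliability is thus $1-\eta$. By Theorem 2,

$$\alpha(\Phi)\ge(1-\eta)\frac{N-o(N)}{n+1}.$$

Let $n\to\infty$, then $\eta\to0$, and use (2). $\square$

### 3.3 A counterexample to the lower bound hypothesis

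Section 3.5 of [10] suggests that the moment-curve count $C(N,nh)$ may be a lower bound for $C_F(\vec x)$ in general. With one hidden layer of two units this fails by an exponential factor, even in general position. The example uses Gale's alternating configuration [5].

**Theorem 9** *Let $F$ have one hidden layer of two threshold units and a threshold output, with all weights adjustable. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and all $N\ge(3+\varepsilon)n$,*

$$C_F(\vec x)\le e^{-cn}2^N$$

*on a nonempty open set of $N$-tuples. Consequently $Cap(F)\le(3+o(1))n$.*

For comparison, $C(N,2n)=2^{N-1}$ at $N=4n+2$.

**Proof.** Put $J=\lfloor(3+\varepsilon/2)n\rfloor$ and $x_j=(-1)^j(1,j,\dots,j^{n-1})$ for $1\le j\le J$. By the Vandermonde determinant, any $n+1$ of the vectors $(1,j,\dots,j^{n-1})$ span $\mathbf R^n$ and satisfy a linear relation with strictly alternating signs. Hence, if $j_0<\dots<j_n$ alternate in parity, the simplex with vertices $x_{j_0},\dots,x_{j_n}$ has the origin in its interior. Place the other $N-J$ points near the origin, in the interior of all these simplices. This condition survives small perturbations.

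Label the points uniformly at random. For either label, greedily select indices of alternating parity that carry it. The gaps are independent copies of $2G-1$, with $G$ as in Section 2.3. They have mean 3 and exponential tails. By Chernoff's bound, each label occurs on all vertices of one of the simplices, except with probability exponentially small in $n$. Both labels also occur among the central points, except with probability at most $2^{1-\varepsilon n/2}$.

When these events occur, the convex hull of each class contains a point of the other class. But a threshold function of two bits is a constant, a literal, or a conjunction or disjunction of two literals. One of the two decision regions of $F$ is therefore convex, so the dichotomy is not implementable.

Finally, scaling and translation move the example into a ball on which the input density is positive. Such tuples therefore occur with positive probability. $\square$

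Together with Theorem 6, this gives $d_{VC}(F)/Cap(F)\ge1.36-o(1)$ for the smallest multilayer network. For a single unit the ratio is $1/2$.

### 3.4 Some open problems

The counting argument of Mitchison and Durbin [13] gives $\alpha(\Phi)<9.1$ for $h=2$. The exact values of $\alpha(\mathrm{AND}_2)$ and $\alpha(\mathrm{PAR}_2)$ remain open. Theorem 2 turns any better random scheme into a better lower bound. For example, a proof of the replica prediction of about $4.06$ patterns per weight for the two-unit tree parity machine [1] would give $\alpha(\mathrm{PAR}_2)>8$.

We have not estimated $n_0$, and our shattered tuples have coordinates of widely differing magnitudes. We also do not know whether Theorem 8 holds without antisymmetry, or whether the constant 3 in Theorem 9 is optimal.
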